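\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts, amsthm}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PRD}{\textup{\textsf{(PRD)}}}
\newcommand{\SI}{\textup{\textsf{(SI)}}}

\title{\vspace{-30pt}\large\textbf{On compactness and the invariance principle\\ for empirical processes under positive regression dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical processes of uniformly distributed random variables whose joint law is stochastically increasing in each of them. Take any triangular array of this kind and any normalisation that makes the values of the processes at $1/2$ uniformly integrable. We prove that convergence of the finite-dimensional distributions to a continuous process already implies weak convergence in the Skorokhod space. No stationarity, association or decay of covariances is needed. For stationary ergodic fields with this type of dependence the invariance principle follows from summability of the covariances, and summability is necessary if the expected supremum is to converge as well.
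\end{abstract}

\textbf{Introduction}

For positively dependent random variables a limit theorem is often decided by one number, the sum of the covariances. If this sum is finite, a strictly stationary associated sequence satisfies the central limit theorem \cite{N1980} and the invariance principle for partial sums \cite{NW1981}. The classical results for empirical processes ask for much more. Following \cite{Y1993} and \cite{SY1996}, Louhichi \cite{L2000} proved weak convergence in the Skorokhod space for associated uniform variables with covariances $\mathcal{O}(k^{-\alpha})$, $\alpha>4$. Demichev \cite{D2015} reached $\alpha>(5+\sqrt{17})/4$ by assuming also that each variable is stochastically increasing in every other one. Under his assumption the limiting covariance is finite as soon as the covariances are summable. The extra decay is spent on tightness, which is proved by moment estimates for increments.

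We show that no decay at all is needed for this step if the pairwise condition of \cite{D2015} is replaced by its multivariate form, positive regression dependence. For arbitrary arrays with uniform marginals, and under uniform integrability at one point, finite-dimensional convergence to a continuous process implies functional convergence (Theorem 1). The normalisation need not be $\sqrt n$, and the limit need not be Gaussian. In a weaker topology we also treat limits with jumps and prove relative compactness away from the end points. For martingales a principle of this type is due to Aldous \cite{A1989}.

Under the same dependence condition we bound the Kolmogorov statistic by the variance of the sum (Theorem 2) and obtain the invariance principle for stationary ergodic fields with summable covariances (Theorem 3). We also confirm, for nonnegative correlations, a conjecture of Delattre and Roquain \cite{DR2016} on Gaussian arrays. Our condition is stronger than the pairwise one but does not imply association, so our theorems and that of \cite{D2015} do not contain each other. An example at the end shows that Theorem 1 is false for associated arrays satisfying only the pairwise condition.

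The starting point is the concavity of copulas exploited in \cite{M2004} and \cite{D2015}. The maximal inequalities then follow by the demimartingale argument of \cite{NW1982}. The main new step is Lemma 3, which compares the supremum of the process with its maximum on a grid and uses no moment estimates for increments.

\textbf{Invariance principle}

For a random vector $X=(X_1,\dots,X_n)$ consider the condition

\PRD\ for every $i$ and every bounded coordinate-wise nondecreasing Borel function $f$, the function $x\mapsto\E(f(X)\,|\,X_i=x)$ has a nondecreasing version.

An infinite family satisfies \PRD\ if all its finite subfamilies do. This is positive dependence through stochastic ordering \cite{BSS1985}. It is also the property PRDS of multiple testing \cite{BY2001}, required on the whole index set. For $f$ depending on one coordinate it reduces to the condition \SI\ of \cite{D2015}: every $X_j$ is stochastically increasing in every $X_i$. If the $X_i$ have continuous distribution functions $F_i$, then $X_i=F_i^{-1}(F_i(X_i))$ a.s., so \PRD\ passes to the uniform variables $F_i(X_i)$.

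The following families satisfy \PRD.
\begin{itemize}
\item Standardised Gaussian vectors with correlations $r_{ij}\geqslant0$. Given $X_i=x$, the vector is distributed as $(X_j+r_{ij}(x-X_i))_j$.
\item Vectors with an $\mathsf{MTP}_2$ density (see \cite{BY2001}).
\item Finite linear combinations, with nonnegative coefficients, of independent variables with log-concave densities. This follows from Efron's theorem \cite{E1965}.
\item Markov chains satisfying \SI. Given $X_i=x$, the past and the future are independent chains started at $x$, with stochastically increasing transition kernels.
\item Max-stable vectors with unit Fr\'echet marginals. By the formula in \cite[Proposition 3]{DE2014}, given $X_i=x$ the vector is the maximum of $x\Theta$, where the law of $\Theta\geqslant 0$ does not depend on $x$, and of those points of an independent Poisson process whose $i$-th coordinate is less than $x$.
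\item Mixtures of laws satisfying \PRD\ and having the same marginals. For instance, take any random partition of the index set and give independent uniform labels to its blocks.
\end{itemize}
The last family need not be associated in the sense of \cite{EPW1967}. If the partition is $\{1,2\},\{3\},\{4\}$ or $\{1\},\{2\},\{3,4\}$ with equal probabilities, then $\cov(X_1\vee X_2,X_3\vee X_4)=-1/144$. Here and below $x\vee y=\max\{x,y\}$ and $x\wedge y=\min\{x,y\}$.

For $X_1,\dots,X_n$ uniformly distributed on $[0,1]$ put
\begin{equation}\label{V}
V(t)=\sum_{i=1}^n\left(\I\{X_i\leqslant t\}-t\right),\quad t\in[0,1],\qquad T=2V(1/2),\qquad \sigma^2=\var\sum_{i=1}^nX_i,
\end{equation}
and write $\|z\|=\sup_t|z(t)|$. Unless stated otherwise, $D([0,1])$ carries the usual Skorokhod topology. The completed graph of $z\in D([a,b])$ is its graph with the jumps filled in by vertical segments. Let $\rho(z,z')$ be the Hausdorff distance between completed graphs, taken with respect to the maximum norm in the plane. This separable metric generates the weaker Skorokhod topology $\mathsf{M}_2$ (see \cite{W2002}). In this topology $\sup z$ and $\inf z$ are continuous functionals, and convergence to a continuous function is uniform.

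\textbf{Theorem 1}. \emph{For each $n\in\mathbb{N}$ let $V_n$ be the process $(\ref{V})$ built from some finite family of uniform random variables satisfying \PRD. Let $Z_n=V_n/c_n$, where $c_n>0$, and suppose that the sequence $Z_n(1/2)$ is uniformly integrable.}

(a) \emph{If the finite-dimensional distributions of $Z_n$ converge to those of a process $Z$ with continuous paths, then $Z_n$ converge weakly to $Z$ in $D([0,1])$.}

(b) \emph{If they converge to those of a process $Z$ whose paths belong to $D([0,1])$ and are continuous at $1$, then $Z_n$ converge weakly to $Z$ in $(D([0,1]),\mathsf{M}_2)$.}

(c) \emph{In any case, for $0<a<b<1$ every subsequence of $Z_n$ has a further subsequence that converges weakly in $(D([a,b]),\mathsf{M}_2)$.}

The usual topology cannot be used in (b) or (c). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Take $c_n=1$ and the pair $\Phi(Y_1),\Phi(Y_2)$, where $(Y_1,Y_2)$ is a standardised Gaussian vector with correlation $1-1/n$. Then two unit jumps merge in the limit.

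The integrability assumption holds whenever $c_n$ is the standard deviation of the sum of the variables. This is a consequence of the next result, whose constants depend neither on the number of variables nor on their joint law.

\textbf{Theorem 2}. \emph{Let uniform random variables $X_1,\dots,X_n$ satisfy \PRD. Then}
\begin{equation}\label{var}
\sigma^2\leqslant\E\|V\|^2\leqslant128\,\sigma^2,
\end{equation}
\emph{and for all $p>1$ and $h,\lambda>0$}
\begin{equation}\label{dkw}
\E\|V\|^p\leqslant2\Big(\frac{p}{p-1}\Big)^p\E|T|^p,\qquad \PP(\|V\|>\lambda)\leqslant4e^{-h\lambda}\,\E\cosh(hT).
\end{equation}
\emph{Moreover, if $0<a<b<1$, $\gamma=(b-a)\left(\frac1a+\frac1{1-b}\right)$ and $k\in\mathbb{N}$, then}
\begin{equation}\label{grid}
\E\Big(\sup_{a\leqslant t\leqslant b}V(t)-\max_{0\leqslant j\leqslant2^k}V\big(a+j(b-a)2^{-k}\big)\Big)^2\leqslant1000\,\gamma\,(k+1)2^{-k}\sigma^2.
\end{equation}

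For independent variables the second bound in (\ref{dkw}) is the Dvoretzky--Kiefer--Wolfowitz inequality, up to constants.

Now let $\{X_k,\;k\in\mathbb{Z}^d\}$ be a strictly stationary field of uniform random variables. Put $\Lambda_n=\{1,\dots,n\}^d$ and
$$G_n(t)=n^{-d/2}\sum_{i\in\Lambda_n}\left(\I\{X_i\leqslant t\}-\PP(X_i\leqslant t)\right),\qquad \chi=\sum_{k\in\mathbb{Z}^d}\cov(X_0,X_k).$$
Under \PRD\ all terms of $\chi$ are nonnegative.

\textbf{Theorem 3}. \emph{Let the field be ergodic and satisfy \PRD. If $\chi<\infty$, then $G_n$ converge weakly in $D([0,1])$ to a continuous centered Gaussian process $G$ with covariance function}
\begin{equation}\label{Gamma}
\Gamma(s,t)=\sum_{k\in\mathbb{Z}^d}\cov(\I\{X_0\leqslant s\},\I\{X_k\leqslant t\}),
\end{equation}
\emph{and $\E\|G_n\|\to\E\|G\|<\infty$. If $\chi=\infty$, then $\E|G_n(1/2)|\to\infty$.}

Thus $\chi<\infty$ is necessary and sufficient for the invariance principle together with convergence of the expected supremum. We do not claim that it is necessary for weak convergence alone.

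Ergodicity cannot be dropped. A mixture of an independent sequence and a transformed Gaussian autoregression with positive coefficient satisfies \PRD\ and has a non-Gaussian limit. An associated field with $\chi<\infty$ is always ergodic, since by \cite[Theorem 1.5.3]{BS2007} Lipschitz functions of distant finite blocks are asymptotically uncorrelated. So in the setting of \cite{D2015} the passage from \SI\ to \PRD\ replaces the requirement $\alpha>(5+\sqrt{17})/4$ by summability.

\textbf{Corollary 1}. \emph{Let a strictly stationary ergodic field with continuous marginal distribution function $F$ satisfy \PRD, and let $\sum_k\cov(F(X_0),F(X_k))<\infty$. Then the processes $G_n(t)$, $t\in\mathbb{R}$, converge weakly in $D([-\infty,\infty])$ to a centered Gaussian process with covariance function $(\ref{Gamma})$.}

\textbf{Proof}. Apply Theorem 3 to the field $F(X_k)$ and use the map $z\mapsto z\circ F$, which is continuous at every continuous $z$. $\square$

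The next application involves no stationarity and allows long-range dependence.

\textbf{Corollary 2}. \emph{For each $n$ let $(Y_1,\dots,Y_n)$ be a standardised Gaussian vector with correlations $r_{ij}=r_{ij}^{(n)}\geqslant0$, and let $V_n$ be built from $X_i=\Phi(Y_i)$. Put $s_n^2=\sum_{i,j}r_{ij}$ and $q_n^2=\sum_{i\neq j}r_{ij}^2$. If $q_n/s_n\to0$ and $n/s_n^2\to\kappa$, then $V_n/s_n$ converge weakly in $D([0,1])$ to
$$\sqrt{\kappa}\,B+\sqrt{1-\kappa}\;\zeta\cdot(\varphi\circ\Phi^{-1}),$$
where $B$ is a Brownian bridge and $\zeta$ is an independent standard normal variable.}

In \cite[Theorem 3.1]{DR2016} correlations of both signs are allowed, but it is assumed in addition that $(n/s_n)^{4+\varepsilon}n^{-2}\sum_{i\neq j}r_{ij}^4\to0$ for some $\varepsilon>0$, or that polynomially stronger versions of the hypotheses hold. The authors use the condition on fourth powers only for tightness and suspect that it is unnecessary. Corollary 2 confirms this for nonnegative correlations.

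\textbf{Proof}. We have $\var\,V_n(1/2)=(2\pi)^{-1}\sum_{i,j}\arcsin r_{ij}\leqslant s_n^2/4$. By Theorem 1 it suffices to find the limit law of $s_n^{-1}\sum_ig(X_i)$ for every function of the form
\begin{equation}\label{g}
g(x)=\sum_{l=1}^m\theta_l\left(\I\{x\leqslant t_l\}-t_l\right).
\end{equation}
Let $\beta_l$ be the coefficients of $g\circ\Phi$ in the orthonormal Hermite basis, and write $g(\Phi(y))=\beta_1y+g_2(y)$. Here $\beta_1=-\sum_l\theta_l\varphi(\Phi^{-1}(t_l))$. Let $(a_{ij})$ be the positive semidefinite square root of $(r_{ij})$. We may take $Y_i=\sum_ja_{ij}\xi_j$ with independent standard normal $\xi_j$. Since $|\sqrt x-1|\leqslant|x-1|$, we have $\sum_{i,j}(a_{ij}-\I\{i=j\})^2\leqslant q_n^2$. Also $|a_{ij}|\leqslant1$ and $a_{ii}\geqslant0$. Hence
\begin{align*}
\E\Big(\sum_i\big(g_2(Y_i)-g_2(\xi_i)\big)\Big)^2&=\sum_{l\geqslant2}\beta_l^2\Big(\sum_{i,j}r_{ij}^l-2\sum_{i,j}a_{ij}^l+n\Big)\\
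&\leqslant\sum_{l\geqslant2}\beta_l^2\Big(3q_n^2+2\big(n\wedge l\sqrt n\,q_n\big)\Big).
\end{align*}
As $s_n^2\geqslant n$, this is $o(s_n^2)$ by dominated convergence.

It remains to consider $s_n^{-1}\sum_j(\beta_1b_j\xi_j+g_2(\xi_j))$, where $b_j=\sum_ia_{ij}$ and $\sum_jb_j^2=s_n^2$. At most $\sqrt n$ indices satisfy $|b_j|>s_nn^{-1/4}$. For these we omit $g_2(\xi_j)$, with an error tending to zero in $\mathsf{L}_2$, and the corresponding summands become Gaussian. The other summands satisfy Lyapunov's condition, because $|g_2(y)|\leqslant const\cdot(1+|y|)$. So the limit is centered normal with variance $\beta_1^2+\kappa\,\E g_2(\xi_1)^2=\kappa\,\E g(X_1)^2+(1-\kappa)\beta_1^2$, as required. $\square$

The theorems rest on three lemmas, in which $X_1,\dots,X_n$ are uniform and satisfy \PRD. Let $\mathcal{C}$ be the set of random variables $f(X)$ with $f$ bounded, Borel and coordinate-wise \emph{nonincreasing}. It contains every nondecreasing Borel function of finitely many values of $V$.

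\textbf{Lemma 1}. \emph{For $\eta\in\mathcal{C}$ the functions $t\mapsto\E\,\eta\,(\I\{X_i\leqslant t\}-t)$, and their sum $K_\eta(t)=\E\,\eta V(t)$, are concave on $[0,1]$ and vanish at $0$ and $1$.}

\textbf{Proof}. The $i$-th function equals $\int_0^t(\E(\eta\,|\,X_i=x)-\E\eta)\,dx$. The integrand is nonincreasing and has integral zero over $[0,1]$. $\square$

For a concave function $K$ with $K(0)=K(1)=0$ the ratio $K(t)/(1-t)$ is nondecreasing, and
\begin{gather}
0\leqslant K(t)\leqslant2\int_0^1K(u)\,du\leqslant2K(1/2),\label{c1}\\
-\frac{K(b)}{1-b}\leqslant\frac{K(t)-K(s)}{t-s}\leqslant\frac{K(a)}{a},\qquad0<a\leqslant s<t\leqslant b<1.\label{c2}
\end{gather}
By Lemma 1 the function $H_{ij}(s,t)=\cov(\I\{X_i\leqslant s\},\I\{X_j\leqslant t\})$ is of this kind in each variable. Its integral over the unit square is $\cov(X_i,X_j)$. Applying (\ref{c1}) in both variables gives the bounds (cf. \cite{M2004})
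\begin{equation}\label{H}
0\leqslant H_{ij}(s,t)\leqslant4\,\cov(X_i,X_j)\leqslant4H_{ij}(1/2,1/2).
\end{equation}

The next two lemmas use only right continuity of $V$ and Lemma 1 for nondecreasing functions $\eta$ of values of $V$. Since $\E(-\eta)(-V(t))=K_\eta(t)$, \emph{both lemmas also hold with $-V$ in place of $V$}.

Put $M(t)=V(t)/(1-t)$. For independent variables $M$ is a martingale. In general, Lemma 1 gives
\begin{equation}\label{demi}
\E\,\eta\,(M(t)-M(s))\geqslant0,\qquad0\leqslant s<t<1,\quad\eta\in\mathcal{C}.
\end{equation}
So $M$ is a demimartingale in the sense of \cite{NW1982}. We include the short proofs of the two demimartingale inequalities that we need.

\textbf{Lemma 2}. \emph{Let $0<a<1$ and $M^*=\sup_{0\leqslant t\leqslant a}M(t)$. Then}
\begin{equation}\label{doob}
\lambda\,\PP(M^*>\lambda)\leqslant\E\,M(a)\I\{M^*>\lambda\},\qquad\lambda>0.
\end{equation}
\emph{Let $0\leqslant t_0<\dots<t_m<1$ and $x<y$. If $\nu$ is the number of passages of the sequence $M(t_j)$ from $(y,\infty)$ to $(-\infty,x)$, then}
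\begin{equation}\label{down}
(y-x)\,\E\nu\leqslant\E(M(t_m)-y)^+.
\end{equation}

\textbf{Proof}. For (\ref{doob}) take $m=2^k$, $t_j=ja/m$ and $B_j=\{\max_{l\leqslant j}M(t_l)>\lambda\}$. Then $\I_{B_j}\in\mathcal{C}$. Let $\tau$ be the first index with $M(t_\tau)>\lambda$. By (\ref{demi})
$$\E\,(M(a)-M(t_\tau))\I_{B_m}=\sum_{j<m}\E\,(M(t_{j+1})-M(t_j))\I_{B_j}\geqslant0.$$
Hence $\lambda\PP(B_m)\leqslant\E M(a)\I_{B_m}$. As $k\to\infty$, the events $B_m$ increase to $\{M^*>\lambda\}$.

For (\ref{down}) let $\eta_j$ be the indicator of the event that, for some $i\leqslant j$, we have $M(t_i)>y$ and $M(t_l)\geqslant x$ for all $i\leqslant l\leqslant j$. Then $\eta_j\in\mathcal{C}$ and
$$\sum_{j<m}\eta_j\,(M(t_{j+1})-M(t_j))\leqslant(M(t_m)-y)^+-(y-x)\nu.$$
Take expectations and use (\ref{demi}). $\square$

The variables $1-X_i$ also satisfy \PRD, and their process (\ref{V}) is $-V((1-t)-)$. Applying (\ref{doob}) to both families and with both signs, we get for $0<a\leqslant1/2$
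\begin{equation}\label{ends}
\PP\Big(\sup_{t\in[0,a]\cup[1-a,1]}|V(t)|>\lambda\Big)\leqslant\frac{2}{\lambda}\big(\E|V(a)|+\E|V(1-a)|\big).
\end{equation}

These inequalities bound the size of $V$, but they do not exclude narrow peaks at random places. The following estimate does. For $I=[a,b]$ write $I_k=\{a+j(b-a)2^{-k}:\;0\leqslant j\leqslant2^k\}$.

\textbf{Lemma 3}. \emph{Let $I=[a,b]\subset(0,1)$, and let $\gamma$ be as in Theorem 2. Let $\psi:\mathbb{R}\to\mathbb{R}$ be nondecreasing and $1$-Lipschitz. Put}
$$S=\sup_{t\in I}\psi(V(t)),\qquad S_k=\max_{t\in I_k}\psi(V(t)),\qquad Q=\E\big(|T|\cdot\|\psi(V)\|\big).$$
\emph{Then $\E(S-S_k)^2\leqslant20\,\gamma\,(k+1)2^{-k}Q$ for all $k\geqslant0$.}

\textbf{Proof}. Fix $k\geqslant1$ and put $m=2^k$, $t_j=a+j(b-a)/m$ and
$$D_j=2V(t_j)-V(t_{j-1})-V(t_{j+1}),\qquad0<j<m.$$
Let $\eta\in\mathcal{C}$ satisfy $|\eta|\leqslant\|\psi(V)\|$. By concavity of $K_\eta$,
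\begin{equation}\label{pos}
\E\,\eta D_j\geqslant0,\qquad0<j<m.
\end{equation}
By (\ref{c1}) we have $K_\eta\leqslant\E\,\eta T\leqslant Q$. The sum of the second differences telescopes, so (\ref{c2}) yields
\begin{equation}\label{tel}
\sum_{0<j<m}\E\,\eta D_j=\big(K_\eta(t_1)-K_\eta(t_0)\big)-\big(K_\eta(t_m)-K_\eta(t_{m-1})\big)\leqslant\gamma\,2^{-k}Q.
\end{equation}

We pass from $I_k$ to $I_{k-1}$ by deleting points one at a time. Let $J$ be the set of odd indices in $\{0,\dots,m\}$. For $A\subset J$ put
$$R_A=\max\{\psi(V(t_j)):\;j\text{ is even or }j\in A\},\qquad u(A)=\E(R_A-R_\varnothing)^2.$$
Then $R_\varnothing=S_{k-1}$ and $R_J=S_k$, and every $R_A$ can serve as $\eta$ in (\ref{pos}) and (\ref{tel}). We claim that for $j\in A$
\begin{equation}\label{path}
(R_A-R_\varnothing)^2-(R_{A\setminus\{j\}}-R_\varnothing)^2\leqslant(R_A-R_{A\setminus\{j\}})\,D_j.
\end{equation}
If $R_A=R_{A\setminus\{j\}}$, both sides vanish. Otherwise $\psi(V(t_j))=R_A>R_\varnothing\geqslant\psi(V(t_{j\pm1}))$, because $j\pm1$ are even. Since $\psi$ is nondecreasing and $1$-Lipschitz, this gives $V(t_j)-V(t_{j\pm1})\geqslant R_A-R_\varnothing$. Therefore
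$$D_j\geqslant2(R_A-R_\varnothing)\geqslant(R_A-R_\varnothing)+(R_{A\setminus\{j\}}-R_\varnothing).$$
Multiplying by $R_A-R_{A\setminus\{j\}}>0$ gives (\ref{path}).

Take expectations in (\ref{path}) and sum over $j\in A$. The subtracted terms $\E R_{A\setminus\{j\}}D_j$ are nonnegative by (\ref{pos}) and can be dropped. All the remaining terms involve the same variable $R_A$. Hence (\ref{pos}) and (\ref{tel}) give
$$\sum_{j\in A}\big(u(A)-u(A\setminus\{j\})\big)\leqslant\sum_{j\in A}\E R_AD_j\leqslant\gamma\,2^{-k}Q.$$
So every nonempty $A$ contains an index whose removal lowers $u$ by at most $\gamma2^{-k}Q/|A|$. Start from $J$ and remove such indices until none is left. As $u(\varnothing)=0$ and $|J|=2^{k-1}$, we obtain
$$\E(S_k-S_{k-1})^2=u(J)\leqslant\gamma\,2^{-k}Q\sum_{i=1}^{2^{k-1}}\frac1i\leqslant\gamma\,k\,2^{-k}Q.$$

Finally, $S_k\uparrow S$ by right continuity. Minkowski's inequality and the bound $k+r\leqslant(k+1)r$ give
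$$\E(S-S_k)^2\leqslant\gamma\,(k+1)2^{-k}Q\Big(\sum_{r\geqslant1}\sqrt r\,2^{-r/2}\Big)^2.$$
By the Cauchy--Schwarz inequality the last factor is at most $\frac12(1-2^{-1/2})^{-3}<20$. $\square$

\textbf{Proof of Theorem 1}. Put $\mu=\sup_n\E|Z_n(1/2)|$. By (\ref{ends}) with $a=1/2$,
\begin{equation}\label{bounded}
\PP(\|Z_n\|>r)\leqslant4\mu/r,\qquad r>0.
\end{equation}
For a closed interval $I$ define
$$\Delta_{I,k}(z)=\Big(\sup_Iz-\max_{I_k}z\Big)\vee\Big(\min_{I_k}z-\inf_Iz\Big).$$
Let $I\subset(0,1)$. Apply Lemma 3 to $\pm V_n$, with $\psi$ the truncation at the levels $\pm rc_n$. Then $Q\leqslant2r\mu c_n^2$, and the truncation has no effect when $\|Z_n\|\leqslant r$. Hence
$$\PP(\Delta_{I,k}(Z_n)>\varepsilon)\leqslant4\mu/r+80\,\gamma\,(k+1)2^{-k}r\mu\,\varepsilon^{-2}.$$
Letting $k\to\infty$ and then $r\to\infty$, we get
\begin{equation}\label{inner}
\lim_{k\to\infty}\sup_n\PP(\Delta_{I,k}(Z_n)>\varepsilon)=0,\qquad I\subset(0,1),\quad\varepsilon>0.
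\end{equation}

Next we treat the end points under the hypothesis of (b), which includes that of (a). For the event $A=\{Z_n(t)>r\}$, Lemma 1 and (\ref{c1}) give $\E Z_n(t)\I_A\leqslant2\E Z_n(1/2)\I_A$. The same holds for $-Z_n$. Together with (\ref{bounded}) this shows that the whole family $\{Z_n(t):n\in\mathbb{N},\,t\in[0,1]\}$ is uniformly integrable. So $\E|Z_n(t)|\to\E|Z(t)|$, and the family $\{Z(t)\}$ is uniformly integrable too. Since $Z(0+)=Z(1-)=0$ a.s., we have $\E|Z(t)|\to0$ as $t\to0$ and as $t\to1$. Now (\ref{ends}) yields
\begin{equation}\label{outer}
\lim_{a\to0}\limsup_{n\to\infty}\PP\Big(\sup_{[0,a]\cup[1-a,1]}|Z_n|>\varepsilon\Big)=0.
\end{equation}

Let $\Delta_{l,k}(z)$ be the maximum of $\Delta_{I,k}(z)$ over the $2^l$ closed dyadic intervals $I$ of length $2^{-l}$. For the first and the last interval $\Delta_{I,k}(Z_n)\leqslant\sup_I|Z_n|$, because $Z_n(0)=Z_n(1)=0$ a.s. For the others we use (\ref{inner}). In view of (\ref{outer}),
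\begin{equation}\label{key}
\lim_{l\to\infty}\limsup_{k\to\infty}\limsup_{n\to\infty}\PP(\Delta_{l,k}(Z_n)>\varepsilon)=0,\qquad\varepsilon>0.
\end{equation}

(a) Let $w_l(z)$ be the largest oscillation of $z$ on these intervals. The oscillation on $I$ exceeds that on the finite set $I_k$ by at most $2\Delta_{I,k}(z)$. By convergence of the finite-dimensional distributions,
$$\limsup_{n\to\infty}\PP(w_l(Z_n)>3\varepsilon)\leqslant\PP(w_l(Z)\geqslant\varepsilon)+\limsup_{n\to\infty}\PP(\Delta_{l,k}(Z_n)>\varepsilon).$$
Let $k\to\infty$ and then $l\to\infty$. The right-hand side tends to zero by (\ref{key}) and continuity of $Z$. Since $\sup_{|t-s|\leqslant2^{-l}}|z(t)-z(s)|\leqslant2w_l(z)$, the assertion follows from \cite[Theorems 15.1 and 15.5]{B1968}.

(b) Let $\Pi_mz$ be the polygonal interpolation of $z$ at the points $j2^{-m}$. The completed graph of $z$ is the union of the completed graphs of its restrictions to the dyadic intervals $I$. The piece over $I$ is compact and connected, so it projects onto the whole segment $[\inf_Iz,\sup_Iz]$ of the vertical axis. For $\Pi_{l+k}z$ this segment is $[\min_{I_k}z,\max_{I_k}z]$. Therefore
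$$\rho(z,\Pi_{l+k}z)\leqslant2^{-l}\vee\Delta_{l,k}(z).$$
By right continuity $\Delta_{l,k}(z)\to0$ as $k\to\infty$ for every $z\in D([0,1])$. Hence $\rho(Z,\Pi_mZ)\to0$ a.s. By (\ref{key}) we also have $\lim_m\limsup_n\PP(\rho(Z_n,\Pi_mZ_n)>\varepsilon)=0$. For fixed $m$ the processes $\Pi_mZ_n$ converge weakly to $\Pi_mZ$. It remains to apply \cite[Theorem 4.2]{B1968}.

(c) Let $\psi$ be the truncation at $\pm r$, and let $s,t\in[\delta,1-\delta]$. By (\ref{c1}) and (\ref{c2}) the function $v\mapsto\E\,\psi(Z_n(t))Z_n(v)$ is Lipschitz on $[\delta,1-\delta]$ with constant $2r\mu/\delta$, and likewise with $s$ in place of $t$. So
$$\E\big(\psi(Z_n(t))-\psi(Z_n(s))\big)^2\leqslant\E\big(\psi(Z_n(t))-\psi(Z_n(s))\big)\big(Z_n(t)-Z_n(s)\big)\leqslant\frac{4r\mu}{\delta}|t-s|.$$
Together with (\ref{bounded}) this shows that the processes $Z_n$ are continuous in probability on $(0,1)$, uniformly in $n$.

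By (\ref{bounded}) and a diagonal argument, any subsequence has a further subsequence along which the finite-dimensional distributions at rational points of $(0,1)$ converge. Denote the limit process by $Z'$. It is a.s. bounded. The number $\nu$ in (\ref{down}) is a lower semicontinuous function of the values $M(t_j)$, and $\E Z_n(t)^+\leqslant2\mu$ by (\ref{c1}). So the expected number of passages of $Z'(q)/(1-q)$ from $(y,\infty)$ to $(-\infty,x)$, over rational $q\leqslant1-\delta$, is at most $(2\mu/\delta+|y|)/(y-x)$.

Consequently, $Z'$ a.s. has one-sided limits at all points of $(0,1)$, and $Z(t)=Z'(t+)$ is right continuous with left limits. Approximate any finite set of points from the right by rational ones. The uniform continuity in probability then shows that all finite-dimensional distributions on $(0,1)$ converge to those of $Z$ along our subsequence. Now repeat the proof of (b) with dyadic subdivisions of $[a,b]$. All the intervals lie in $(0,1)$, so only (\ref{inner}) is needed. $\square$

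\textbf{Proof of Theorem 2}. Use (\ref{doob}) with $a=1/2$, with both signs, for the families $X_i$ and $1-X_i$. This gives four nonnegative variables $M^*$ whose maximum a.s. dominates $\|V\|$. Two of them satisfy $\lambda\PP(M^*>\lambda)\leqslant\E\,T\I\{M^*>\lambda\}$, and the other two satisfy this inequality with $-T$.

For the first two, Doob's integration argument gives $\E(M^*)^p\leqslant(p/(p-1))^p\,\E(T^+)^p$. Jensen's inequality, applied conditionally on $\{M^*>\lambda\}$, gives $e^{h\lambda}\PP(M^*>\lambda)\leqslant\E e^{hT}$. The other two obey the same bounds with $-T$. Summing over the four variables, we obtain (\ref{dkw}).

By (\ref{H}) we have $\E T^2\leqslant16\sigma^2$, which gives the upper bound in (\ref{var}). The lower bound holds because $\sum_i(X_i-1/2)=-\int_0^1V(t)\,dt$. Finally, for $\psi(x)=x$ we have $Q\leqslant4\sigma\cdot\sqrt{128}\,\sigma<50\sigma^2$, so (\ref{grid}) follows from Lemma 3. $\square$

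\textbf{Proof of Theorem 3}. For the finite-dimensional distributions we use Stein's equation, as in \cite{B1982}. Take $g$ of the form (\ref{g}), fix $L\in\mathbb{N}$, and put $\theta=\sum_l|\theta_l|$, $N=n^d$ and
$$W=N^{-1/2}\sum_{j\in\Lambda_n}g(X_j),\qquad U_i=\sum_{j\in\Lambda_n,\;|j-i|\leqslant L}g(X_j),\qquad W_i=W-N^{-1/2}U_i.$$
Let $f:\mathbb{R}\to\mathbb{R}$ be bounded together with its first two derivatives. By Taylor's formula
$$N^{-1/2}\sum_{i\in\Lambda_n}g(X_i)\big(f(W)-f(W_i)\big)=f'(W)\,N^{-1}\sum_{i\in\Lambda_n}g(X_i)U_i+\mathcal{O}(N^{-1/2}),$$
with a nonrandom bound on the remainder. By the mean ergodic theorem the average on the right converges in $\mathsf{L}_1$ to $v_L=\sum_{|k|\leqslant L}\E g(X_0)g(X_k)$. Hence, as $n\to\infty$,
\begin{equation}\label{stein}
\E Wf(W)=v_L\,\E f'(W)+N^{-1/2}\sum_{i\in\Lambda_n}\E\,g(X_i)f(W_i)+o(1).
\end{equation}

Suppose that $\chi<\infty$. Put $\chi_L=\sum_{|k|>L}\cov(X_0,X_k)$ and
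$$\widetilde W_i=N^{-1/2}\sum_{j\in\Lambda_n,\;|j-i|>L}\;\sum_l|\theta_l|\,\I\{X_j\leqslant t_l\}.$$
Both variables $\|f'\|\widetilde W_i\pm f(W_i)$ are nondecreasing functions of the indicators $\I\{X_j\leqslant t_l\}$, so they belong to $\mathcal{C}$. By Lemma 1 and (\ref{H}), for every $t$
$$|\cov(\I\{X_i\leqslant t\},f(W_i))|\leqslant\|f'\|\,\cov(\I\{X_i\leqslant t\},\widetilde W_i)\leqslant4\theta\|f'\|N^{-1/2}\chi_L.$$
Thus the second term on the right of (\ref{stein}) is at most $4\theta^2\|f'\|\chi_L$ in absolute value. Letting $n\to\infty$ and then $L\to\infty$, we get
$$\E Wf(W)-v\,\E f'(W)\to0,\qquad v=\sum_{l,l'}\theta_l\theta_{l'}\Gamma(t_l,t_{l'}).$$
Also $\E W^2\leqslant4\theta^2\chi$. Taking $f(x)=\cos ux$ and $f(x)=\sin ux$, we see that the characteristic function $\phi$ of any subsequential limit of $W$ satisfies $\phi'(u)=-vu\,\phi(u)$. So the finite-dimensional distributions of $G_n$ converge to those of a centered Gaussian process $G$ with covariance $\Gamma$.

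We check that $G$ has a continuous version. The function $\Gamma$ is concave in each variable, vanishes on the boundary of the square and does not exceed $4\chi$. By (\ref{c2}), $\E(G(t)-G(s))^2\leqslant8\chi|t-s|/a$ for $s,t\in[a,1-a]$. Since $G$ is Gaussian, Kolmogorov's criterion provides a version continuous on $(0,1)$. Passing to the limit in (\ref{ends}) on finite sets of points, we get
$$\PP\Big(\sup_{[0,a]\cup[1-a,1]}|G|>\varepsilon\Big)\leqslant\frac2\varepsilon\Big(\Gamma(a,a)^{1/2}+\Gamma(1-a,1-a)^{1/2}\Big).$$
Both variances are at most $\sum_k\big(a\wedge4\,\cov(X_0,X_k)\big)$, which tends to zero with $a$. The supremum is monotone in $a$, so it tends to zero a.s., and $G$ is continuous on $[0,1]$.

By (\ref{var}) we have $\E\|G_n\|^2\leqslant128\chi$. Hence Theorem 1(a) applies and gives the weak convergence. The same bound gives $\E\|G_n\|\to\E\|G\|<\infty$.

Suppose now that $\chi=\infty$. Take $g(x)=\I\{x\leqslant1/2\}-1/2$ and $f=\arctan$, so that $W=G_n(1/2)$. Then $f(W_i)\in\mathcal{C}$, and the second term on the right of (\ref{stein}) is nonnegative. Since $f'(x)\geqslant(1+|x|)^{-2}$, Jensen's inequality yields
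$$\frac\pi2\,\E|W|\geqslant\frac{v_L}{(1+\E|W|)^2}+o(1),\qquad n\to\infty.$$
By (\ref{H}) we have $v_L\geqslant\sum_{|k|\leqslant L}\cov(X_0,X_k)\to\infty$ as $L\to\infty$. So $\E|W|$ cannot stay bounded along any subsequence. $\square$

\textbf{Example}. We show that Theorem 1(a) fails if \PRD\ is replaced by association together with \SI. Let $m\geqslant3$ and $t_j=j/m$. Take symmetric signs $\varepsilon_j$, Bernoulli variables $\zeta_j$ with mean $1/m$, and uniform variables $U_i$, all independent. For $0<j<m$ put
$$w_j=(1-t_j)\sum_{l=1}^j\varepsilon_l\Big(\frac{t_l}{1-t_l}-\frac{t_{l-1}}{1-t_{l-1}}\Big)^{1/2}.$$
Let $L$ be the matrix of order $m-1$ with $2$ on the diagonal, $-1$ next to it and $0$ elsewhere. The covariance matrix of $w$ is $(t_j\wedge t_k-t_jt_k)=(mL)^{-1}$. The matrix $P=\mathrm{Id}-L/4$ has nonnegative entries. Put $\xi=Pw+(\zeta-\E\zeta)/2$. Then
$$L\,\cov(\xi)=m^{-1}\big(P^2+(1-1/m)L/4\big).$$
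All entries of this matrix are nonnegative, since the entries of $P^2$ next to the diagonal equal $1/4$. Let $\xi(t)$ be the polygonal function with $\xi(t_j)=\xi_j$ and $\xi(0)=\xi(1)=0$. It follows that $\cov(\xi(s),\xi(t))$ is concave in each variable.

Choose $n=n(m)\geqslant m$ so large that all possible slopes of $n^{-1/2}\xi$ are at most $1/m$ in absolute value. Put $F(t)=t+n^{-1/2}\xi(t)$ and $X_i=F^{-1}(U_i)$, $i\leqslant n$. These variables are uniform, because $\E F(t)=t$. They are associated, being nondecreasing functions of the independent variables $U_i$, $-\varepsilon_j$, $-\zeta_j$. Each pair has the copula $st+n^{-1}\cov(\xi(s),\xi(t))$, which is concave in each variable, so \SI\ holds.

Let $\alpha_n$ be the normalised empirical process of $U_1,\dots,U_n$. Then $n^{-1/2}V=\alpha_n\circ F+\xi$, and $\|\alpha_n\circ F-\alpha_n\|\to0$ in probability as $m\to\infty$. The variance of $n^{-1/2}V(1/2)$ stays bounded. By Lindeberg's theorem the finite-dimensional distributions of $n^{-1/2}V$ converge to those of a sum of two independent Brownian bridges. However, with probability tending to $1-1/e$ there is a first index $j$ with $\zeta_j=1$, and $j\geqslant2$. Given $\zeta$, the increment $\xi(t_j)-\xi(t_{j-1})$ then has mean $1/2$ and variance at most $1/m$. So $n^{-1/2}V$ cannot converge weakly to a continuous process.

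\renewcommand{\refname}{\normalsize\textbf{References}}
\end{document}
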